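# COUNTEREXAMPLE-GUIDED DISCOVERY OF LOCALLY CONTRACTING STATE ABSTRACTIONS: A SQUARE-ROOT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of internal features can be run as a high-level program only if it determines its own successors. Under exact closure, the greatest such set is found by deleting one feature per counterexample. Deletion is unsound once errors are allowed, and it misses variables spread across features. We replace it by a procedure that searches all linear combinations of $N$ given features together with all updates in a given linear span. Suppose that an unknown abstraction with error $\varepsilon$ contracts perturbations of size up to $4\sqrt N\varepsilon$, blockwise in Euclidean norm, at an inverse-polynomial rate. Then polynomially many counterexamples, and polynomial time outside the verifier, yield a program certified on runs of every length. It follows every variable of every such abstraction within $4\sqrt N\varepsilon$, and the specified semantics within $4\varepsilon$ if they lie in one block. Sampled runs can replace the verifier, with a distributional guarantee. When the number of blocks is unrestricted, the order $\sqrt N$ is optimal: if contraction holds only up to $o(\sqrt N)\varepsilon$, reproducing one semantic bit can require a program of superpolynomial length. Under global contraction and a norm bound, we also obtain a state whose dimension does not depend on $N$. Finally, polynomial abstractions that are only exponentially stable can be executed when their one-step error is below an inverse-polynomial bound.

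## 1 INTRODUCTION

An explanation of a neural computation is more convincing when it can be run without the network. Anonymous (2027) make this demand precise. They supplement given semantic variables with auxiliary variables until the retained state determines its own evolution. Every added variable must itself be updated, so adding information can break the program. Nevertheless, if any exactly closed selection exists, there is a greatest one, and at most $N+1$ verifier calls find it in a library of $N$ features.

Trained networks call for an approximate version, in which the variables may also be unknown directions in feature space. Anonymous (2027) observe that their deletions do not carry over to nonzero tolerances. Their numerical method enumerates templates with fixed extractors, and its bound on verifier calls is exponential in the number of coefficients. This leaves a basic question: when can an approximately closed state and its update program be found efficiently, with neither known in advance?

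Two difficulties arise. An update that is accurate on true states may rely on a feature that the program cannot maintain, so updates must also be tested on perturbed states. But a nonlinear abstraction usually tolerates only small perturbations, and their size is measured through the unknown extractor. An oversized test can eliminate the abstraction being sought. We choose each proposal by determinant maximization. This makes the proposal dominate every surviving extractor within a factor $O(\sqrt N)$, so that its counterexamples are valid for all of them.

The elimination invariant comes from Houdini (Flanagan & Leino, 2001), and the domination argument from optimal design (Kiefer & Wolfowitz, 1960). Our contraction inequality is a local simulation function in the spirit of Girard & Pappas (2007). Tobenkin et al. (2017) fit models and contraction certificates by convex optimization when state estimates are supplied. Unknown linear extractors have been computed for exact reductions of polynomial equations (Ovchinnikov et al., 2021) and for linear latent dynamics (Frandsen & Ge, 2020). Boix-Adserà (2024) uses linearly represented intermediate values to distill decision trees. A square-root loss is known for misspecified linear features in bandits and reinforcement learning (Du et al., 2020; Lattimore et al., 2020). Our lower bound borrows the use of nearly orthogonal features on a tree from Du et al. What is new here is the joint discovery of an extractor and a nonlinear update under local contraction, and the threshold that governs it.

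The paper makes four contributions. **First,** we compute one certified program that follows all abstractions whose radius of contraction is at least $4\sqrt N$ times their error. Cycles and runs of unbounded length are allowed. **Second,** we show that this ratio is optimal up to a constant factor when abstractions may have arbitrarily many blocks. **Third,** under global contraction and a norm bound, we obtain a number of retained coordinates independent of the library size, with nearly the same error. **Fourth,** for polynomial updates with sufficiently small one-step error, we replace Euclidean contraction by exponential stability, using a program that also stores a bound on its own error.

## 2 THE APPROXIMATE DISCOVERY PROBLEM

### 2.1 FIXED COMPUTATION AND SUPPLIED FEATURES

We use the typed systems of Anonymous (2027). Each vertex $v$ of a finite directed graph has a state set $X_v$, and each edge $e:v\to w$ has a map $F_e:X_v\to X_w$. No regularity of these maps is required. A *run* follows a path of edges from an initial state.

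A library is a map $\phi_v:X_v\to\mathbb R^{N_v}$, scaled so that $\|\phi_v(x)\|\le1$. Put $N=\sum_vN_v$. Unmarked norms are Euclidean or operator norms, and $\|h\|_M^2=h^{\mathsf T}Mh$. The semantic variables and responses are $s_v=C_v\phi_v$ for given matrices $C_v$, not all zero. Bounded semantics can always be put in this form by appending them to the library.

Each edge $e:v\to w$ has a dictionary $\psi_e:\mathbb R^{N_v}\to\mathbb R^{p_e}$ with $\|\psi_e(y)\|\le(1+\|y\|)^d$. Updates are linear combinations of its entries. The main example is the *polynomial dictionary* of all monomials of degree at most $d$. Put $P=N+\sum_ep_e$. The parameters $0<\varepsilon,\mu\le1\le R$ are given.

### 2.2 Locally contracting abstractions

A *block* consists of matrices $A_v\in\mathbb R^{k_v\times N_v}$ for all types and $B_e\in\mathbb R^{k_w\times p_e}$ for all edges $e:v\to w$. The dimensions $k_v$ are arbitrary. The block extracts $A_v\phi_v$ and has update $B_e\psi_e$. For each $w$, the concatenation $[A_w,(B_e)_{e\to w}]$ over incoming edges must have squared norm at most $R$. The block *contains the semantics* if $C_v^{\mathsf T}C_v\preceq A_v^{\mathsf T}A_v$ for all $v$, as happens when the rows of $C_v$ are among those of $A_v$.

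**Definition 1 (Contracting abstraction).** A set $\mathcal A$ of blocks is an $(\varepsilon,\mu,\omega)$-abstraction if every block satisfies

$$\|B_e\psi_e(\phi_v(x)+h)-A_w\phi_w(F_ex)\|^2\le(1-\mu)\|A_vh\|^2+\mu\varepsilon^2\tag{1}$$

for all $e:v\to w$, all $x\in X_v$, and all $h$ such that $\|A'_vh\|\le\omega$ for every block $(A',B')\in\mathcal A$. We call $\varepsilon$ the error, $\mu$ the rate, and $\omega$ the radius.

For example, let $\alpha_v=A_v\phi_v$ have polynomial updates $G_e$ of degree at most $d$, with one-step error $\varepsilon_0$. Suppose $G_e$ is $(1-\mu)$-Lipschitz on the ball of radius $\omega$ around each attained state. Setting $B_e\psi_e=G_e\circ A_v$ and using convexity of the square gives (1) with $\varepsilon=\varepsilon_0/\mu$. This is the usual execution bound for that abstraction. Allowing several blocks lets one block read others, provided it suppresses their small errors.

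A union of abstractions with the same parameters is again an abstraction, because additional blocks only restrict $h$. A greatest abstraction therefore exists. It generally has infinitely many blocks, and the task is to follow all of them with one short program.

## 3 DISCOVERING THE GREATEST APPROXIMATE STATE

A proposal consists of matrices $M_v\succ0$ and updates $g_e=\Theta_e\psi_e$. Its program starts at $\hat y_0=\phi_{v_0}(x_0)$ and iterates $\hat y_{t+1}=g_{e_t}(\hat y_t)$, with no further access to the system. Write $h_t=\hat y_t-\phi_{v_t}(x_t)$. The matrix $M_v$ takes the place of a selector. The extracted state is $M_v^{1/2}\phi_v$, so a direction is discarded by giving it a small weight.

A *tube verifier* considers all triples $(e,x,h)$ with $\|h\|_{M_v}^2\le2\varepsilon^2$, and their successor errors

$$h'=g_e(\phi_v(x)+h)-\phi_w(F_ex).$$

It either certifies that $\|h'\|_{M_w}^2\le2\varepsilon^2$ for all of them, or returns one with $\|h'\|_{M_w}^2>(2-\mu/2)\varepsilon^2$. The two cases overlap, so the verifier never has to decide an equality.

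**Theorem 2 (Greatest approximate state).** *Let $\ell=\ln(4R/(\mu\varepsilon^2))+d\ln(81N/\mu)$. Given a tube verifier, Algorithm 1 stops after at most $1734P\ell/\mu^2$ counterexamples. Its output satisfies $\|h_t\|_{M_{v_t}}^2\le2\varepsilon^2$ at every step of every run. Moreover, every $(\varepsilon,\mu,\omega)$-abstraction with $\omega\ge4\sqrt N\varepsilon$ has the following properties.*

*(a) Each of its blocks satisfies $A_v^{\mathsf T}A_v\preceq6NM_v$ for all $v$. Hence $\|A_{v_t}h_t\|\le4\sqrt N\varepsilon$ for all $t$.*

*(b) If one of its blocks contains the semantics, then $C_v^{\mathsf T}C_v\preceq6M_v$ for all $v$. Hence $\|C_{v_t}\hat y_t-s_{v_t}(x_t)\|\le4\varepsilon$ for all $t$.*

*For rational inputs and counterexample data, the time spent outside the verifier is polynomial in $P$, $\ell$, $1/\mu$, and the bit length of those data.*

The execution certificate is sound whether or not a useful abstraction exists. If the matrix inequality in (b) fails, then no abstraction with these parameters contains the semantics in one block. The coefficient bound $R$ enters only logarithmically. Neither the number of hidden variables nor the length of a run enters at all.

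The proof, in Appendix A, writes a block as a Gram matrix, in which (1) is linear. Each counterexample adds one instance of (1). Part (a) holds for every intermediate proposal, and this is what makes the added constraint sound.

**Corollary 3 (Sampled runs).** *Fix any distribution over finite runs and $\delta\in(0,1/2)$. The verifier can be replaced by $O\big(P\ell\mu^{-2}\delta^{-1}\log(P\ell/(\mu\delta))\big)$ independent runs, of which only the edges and library values are observed. The matrix inequalities in Theorem 2 still hold. With probability at least $1-\delta$, its error bounds hold throughout all but a $\delta$ fraction of runs.*

Discrete algorithms are covered as well, although a Boolean circuit need not contract large perturbations. The next hypothesis uses the approximate linear representation of Hänni et al. (2024).

**Corollary 4 (Circuits with feedback).** *Fix $\gamma\in(0,1)$ and a fan-in $\kappa$. Suppose each type has a set of wires $z:X_v\to\{0,1\}$, of any cardinality. Each wire has an unknown probe $a_z$, of norm at most a known bound $L$, with $|a_z^{\mathsf T}\phi_v-z|\le N^{-1/2-\gamma}$ on $X_v$. Along each edge, suppose every destination wire is a Boolean function of at most $\kappa$ source wires. For all sufficiently large $N$, Algorithm 1 with polynomial dictionaries of degree $O(\kappa/\gamma)$ and a tube verifier returns a program for which rounding $a_z^{\mathsf T}\hat y_t$ gives $z(x_t)$, for every wire at every step of every run. The number of counterexamples is polynomial in $N$, the number of edges, and $\log(2+L)$.*

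## 4 THE SQUARE-ROOT BOUNDARY

The condition on $\omega/\varepsilon$ cannot be weakened by more than a constant factor, whatever programming language is used.

**Theorem 5 (Necessity of the radius).** *Let $q$ be prime, let $c$ be an integer with $1\le c\le q/384$, and put $N=q^2$. There is a finite collection of systems with one type and one edge, sharing their states, library, and scalar semantics, with the following properties.*

*(a) Each system has an $(\varepsilon,1/2,\omega)$-abstraction over the cubic polynomial dictionary, with $R=338$, $\varepsilon=6c/q$, and $\omega=1/64$. Thus $\omega/\varepsilon=\sqrt N/(384c)$. One of its blocks contains the semantics.*

*(b) Fix any encoding of programs that receive only the initial library value and the number of steps. For some system in the collection, every program that reproduces the semantics with error below $1/2$ for $(c+1)\log_2q$ steps has at least $N^{(c+1)/2}/4$ bits.*

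Any ratio $o(\sqrt N)$ permits $c\to\infty$, so the program length is superpolynomial while $P\ell/\mu^2$ stays polynomial. The systems are also circuits of fan-in two with probe error $c/\sqrt N$. The exponent $1/2$ in Corollary 4 is therefore optimal.

Appendix B stores a large tree in nearly orthogonal directions. The boundary is thus the interference scale at which superpolynomially many variables fit in superposition.

## 5 SMALL STATE UNDER GLOBAL CONTRACTION

The program of Theorem 2 stores $N_v$ numbers. When contraction holds on the whole unit ball, the same linear constraints give a compressed state.

**Theorem 6 (Dimension independent of the library).** *Suppose a block contains the semantics and satisfies (1) whenever $\|\phi_v(x)+h\|\le1$. Suppose $\|A_v\|_F^2\le K$ for all $v$, with $K$ known, and that the squared entries of the block sum to at most $R_F$. Fix $\eta>0$, and assume the verifier for (1) specified in Appendix C. After at most $4(4^d+5)^2R_F^2/(\mu^2\eta^4)$ counterexamples, each followed by one convex projection, we obtain a program with linear extractors and at most*

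$$K/(\mu\eta^2)$$

*coordinates per type. Its semantic error is at most $\sqrt{\varepsilon^2+2\eta^2}$ at every step of every run. For polynomial dictionaries, each update is a polynomial map of degree at most $d$ in the retained coordinates, followed by projection onto an ellipsoid.*

A block with $k$ probes of norm at most $L$ at each type allows $K=kL^2$. The theorem does not find the minimum dimension, so it is consistent with the NP-hardness results of Anonymous (2027).

## 6 EXECUTION WITHOUT EUCLIDEAN CONTRACTION

Stable programs may amplify errors temporarily, or contract only in another norm. Use polynomial dictionaries of fixed degree $d$. Consider extractors $\alpha_v=A_v\phi_v$ and polynomial updates $G_e$ of degree at most $d$, such that $A_v$ and $B_e\psi_e=G_e\circ A_v$ form a block. For $\Lambda,H\ge1$, $\mu\le1/2$, and $0<\varepsilon_0\le1/2$, assume:

- **(S1)** $\|G_e(\alpha_v(x))-\alpha_w(F_ex)\|\le\varepsilon_0$ for all $e$ and $x$.
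- **(S2)** Along every run, each product of $j$ consecutive Jacobians $DG_e(\alpha_v(x))$ has norm at most $\Lambda(1-\mu)^j$.
- **(S3)** Within distance one of $\alpha_v(X_v)$, we have $\sum_{j\ge2}\|D^jG_e/j!\|_F^2\le H^2$.

Contraction in the maximum norm on $k$ coordinates gives (S2) with $\Lambda=\sqrt k$.

**Theorem 7 (Execution of stable abstractions).** *Assume the single-state verifier of Appendix D. From at most $n_*=O(P\log(PR/\varepsilon_0))$ counterexamples per edge, one can build a program that stores a vector $\hat y$ and an $N_v\times N_v$ matrix, and uses $\mathrm{poly}(P)$ arithmetic operations per step. Put $\eta=\varepsilon_0\sqrt{n_*+1}$. For every abstraction satisfying (S1)–(S3) with $\eta\le\mu^2/(32\Lambda^2H)$,*

$$\|A_{v_t}\hat y_t-\alpha_{v_t}(x_t)\|\le4\Lambda\eta/\mu$$

*at every step of every run.*

The program is an ellipsoidal estimator in the tradition of Schweppe (1968). At each step it selects, for every direction, the update with the smallest certified error. The unknown stable update is always among the candidates.

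## 7 SCOPE AND CONCLUSION

The uniform guarantees count verifier calls and do not bound the cost of verification. Corollary 3 avoids that cost but covers only the sampled distribution. Polynomial dictionaries have size up to order $N^d$, and we report no experiments. Theorems 2 and 7 execute hidden variables without naming them or recovering their gates. The lower bound uses superpolynomially many blocks. It does not decide whether a single small abstraction with radius $o(\sqrt N)\varepsilon$ can be executed efficiently.

Subject to these restrictions, greatest-state discovery survives approximation and extends to learned linear extractors. For contracting abstractions with any number of blocks, it is polynomial when the radius exceeds the error by $4\sqrt N$, and below that order a short program need not exist.

## A GRAM CONSTRAINTS AND GREATEST-STATE DISCOVERY

### A.1 The procedure

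Let $Z$ range over symmetric block-diagonal $P\times P$ matrices, with one diagonal part $Z_w$ of order $N_w+\sum_{e\to w}p_e$ for each type. Let $M_w$ be the leading $N_w\times N_w$ submatrix of $Z_w$. Let $W_e$ be the submatrix in the same rows and in the columns belonging to $e$. Write $M=\bigoplus_wM_w$.

The *Gram matrix* of a block has parts $Z_w=[A_w,(B_e)]^{\mathsf T}[A_w,(B_e)]$, so that $M_w=A_w^{\mathsf T}A_w$.

For a triple $(e,x,h)$, let $\zeta$ be the vector with $-\phi_w(F_ex)$ in the leading position, $\psi_e(\phi_v(x)+h)$ in the position of $e$, and zeros elsewhere. For a Gram matrix, (1) is the linear inequality

$$\zeta^{\mathsf T}Z_w\zeta\le(1-\mu)h^{\mathsf T}M_vh+\mu\varepsilon^2.\tag{2}$$

Any $Z\succ0$ defines a proposal with $g_e=M_w^{-1}W_e\psi_e$. Completing the square writes $\zeta^{\mathsf T}Z_w\zeta$ as $\|h'\|_{M_w}^2$ plus a quadratic form in the Schur complement of $M_w$. That complement is positive definite, so

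$$\zeta^{\mathsf T}Z_w\zeta\ge\|h'\|_{M_w}^2.\tag{3}$$

Define

$$\tau(M)=\max\{t\ge0:tC_v^{\mathsf T}C_v\preceq M_v\text{ for all }v\},$$

$$\Phi(Z)=\ln\det M+\frac NP\ln\det Z+N\ln\tau(M),\qquad \xi=\frac{N\mu^2}{578P},$$

with $\Phi=-\infty$ on singular matrices. On positive semidefinite matrices, $\tau$ is homogeneous and superadditive. Each term of $\Phi$ is therefore concave and monotone in the semidefinite order, and $\Phi(tZ)=\Phi(Z)+3N\ln t$.

**Algorithm 1** Greatest approximate state

1. Set $\mathcal C=\{Z:0\preceq Z\preceq RI\}$.
2. Choose $Z\in\mathcal C$ with $\Phi(Z)\ge\max_{\mathcal C}\Phi-\xi$.
3. Send its proposal to the tube verifier. If it is certified, return it.
4. Add inequality (2) for the returned triple to $\mathcal C$, and go to step 2.

### A.2 Domination, soundness, and progress

**Lemma 8 (Domination).** *Suppose $\mathcal C$ contains a positive definite matrix, and let $Z$ be chosen in step 2. Every $Z^*\in\mathcal C$ satisfies $M^*\preceq6NM$ and $\tau(M^*)\le6\tau(M)$.*

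*Proof.* Put $s=1/(3N)$, and let $\vartheta$ be the largest eigenvalue of $M^{-1}M^*$. The matrix $(Z+sZ^*)/(1+s)$ lies in $\mathcal C$, and its value is at least

$$\Phi(Z)-3N\ln(1+s)+\ln(1+s\vartheta)+N\ln\Big(1+s\frac{\tau(M^*)}{\tau(M)}\Big).$$

This value is at most $\Phi(Z)+\xi$. Hence the last two terms, both nonnegative, sum to at most $1+\xi<\ln3$. The first of them gives $\vartheta\le6N$. Since $(1+u/N)^N\ge1+u$ for $u\ge0$, the second gives $1+\tau(M^*)/(3\tau(M))\le3$. □

Put $\lambda_1=\mu\varepsilon^2/4$ and $\lambda_2=\lambda_1(\mu/(81N))^d$, so that $\ell=\ln(R/\lambda_2)$. Let $Z^\circ$ be diagonal, with $\lambda_1$ in the library positions and $\lambda_2$ in the dictionary positions.

**Lemma 9 (Soundness).** *Throughout the algorithm, $\mathcal C$ contains every block-diagonal $Y$ with $0\preceq Y\preceq2Z^\circ$. It also contains the Gram matrix of every block of every $(\varepsilon,\mu,\omega)$-abstraction with $\omega\ge4\sqrt N\varepsilon$.*

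*Proof.* Both claims hold initially. Assume they hold when the verifier returns $(e,x,h)$, and recall that $\|h\|_{M_v}^2\le2\varepsilon^2$.

By Lemma 8, every block of such an abstraction has $\|A_vh\|^2\le12N\varepsilon^2\le\omega^2$. Thus $h$ is permitted by Definition 1, and all these blocks satisfy the new inequality.

Lemma 8 applied to $Z^\circ$ gives $\lambda_1I\preceq6NM_v$, so $\|h\|^2\le48N/\mu$. It follows that $1+\|\phi_v(x)+h\|\le9\sqrt{N/\mu}$. For $0\preceq Y\preceq2Z^\circ$, we obtain

$$\zeta^{\mathsf T}Y_w\zeta\le2\lambda_1+2\lambda_2(81N/\mu)^d=\mu\varepsilon^2.$$

Hence $Y$ also satisfies (2). □

**Lemma 10 (Progress).** *Each counterexample lowers $\max_{\mathcal C}\Phi$ by at least $\xi$.*

*Proof.* At the current $Z$, the left side of (2) exceeds $(2-\mu/2)\varepsilon^2$ by (3). The right side is at most $(2-\mu)\varepsilon^2$.

Let $Z'\succ0$ belong to the new feasible set, and suppose that $(1-\mu/8)Z\preceq Z'\preceq(1+\mu/8)Z$. At $Z'$, the left side of (2) would exceed $(2-3\mu/4)\varepsilon^2$, while the right side would be at most that number. This contradicts feasibility. Hence $Z^{-1}Z'$ has an eigenvalue $s>0$ with $|s-1|>\mu/8$. For this eigenvalue, $|s-1|/(s+1)\ge\mu/17$, and

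$$\ln\frac{1+s}{2\sqrt s}=-\frac12\ln\Big(1-\Big(\frac{s-1}{s+1}\Big)^2\Big)\ge\frac{\mu^2}{578}.$$

The midpoint concavity gap of $\ln\det$ is the sum of these nonnegative logarithms over all eigenvalues. The other terms of $\Phi$ are concave, so

$$\Phi\Big(\frac{Z+Z'}2\Big)\ge\frac{\Phi(Z)+\Phi(Z')}2+\xi.$$

Let $\Phi_*$ be the old maximum. The midpoint lies in the old feasible set, and $\Phi(Z)\ge\Phi_*-\xi$. Therefore $\Phi(Z')\le\Phi_*-\xi$. □

### A.3 Proof of Theorem 2

By Lemma 9, the maximum stays between $\Phi(\lambda_2I)$ and $\Phi(RI)$, which differ by $3N\ell$. Lemma 10 bounds the number of counterexamples by $3N\ell/\xi=1734P\ell/\mu^2$.

Since $h_0=0$, the final certificate gives $\|h_t\|_{M_{v_t}}^2\le2\varepsilon^2$ by induction. Lemmas 8 and 9 give (a), because $\sqrt{12}<4$. A block containing the semantics has $\tau(M^*)\ge1$. Hence $\tau(M)\ge1/6$, which gives (b).

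It remains to implement step 2. We use the ellipsoid method in the following form (Grötschel et al., 1988, Chapter 4). Let a convex body have a membership oracle and known inner and outer balls, and let a concave function be bounded and computable on a neighborhood of it. Then the function can be maximized to any additive accuracy in oracle-polynomial time, with logarithmic dependence on the accuracy, the radii, and the bound on the function.

By Lemma 9, $\mathcal C$ contains the operator-norm ball of radius $\lambda_2$ about $Z^\circ$. Put $t=\xi/(24N)$, and maximize $Y\mapsto\Phi((1-t)Y+tZ^\circ)$ over $\mathcal C$ within $\xi/2$. By monotonicity and homogeneity, mixing with $Z^\circ$ loses at most $-3N\ln(1-t)\le6Nt$.

Round the resulting mixture to a fixed rational grid, with operator-norm error at most $t^2\lambda_2$. This amounts to moving $Z^\circ$ by at most $t\lambda_2$. The rounded matrix is therefore feasible and dominates $(1-t)$ times the mixture, so rounding loses at most another $6Nt$. The total loss is at most $\xi$. The grid is the same in every round, so the bit length of the proposals does not grow. □

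### A.4 Proof of Corollary 3

We use the conversion from counterexamples to samples of Angluin (1988), collecting counterexamples from the program's own runs as in Ross et al. (2011). Let $n=1734P\ell/\mu^2$. Execute each proposal on $\lceil\delta^{-1}\ln((n+1)/\delta)\rceil$ fresh runs. If $\|h_t\|_{M_{v_t}}^2$ ever exceeds $2\varepsilon^2$, the first such transition is a valid counterexample. Otherwise, return the proposal.

Lemmas 8–10 apply unchanged, so there are at most $n+1$ proposals. A proposal that fails on more than a $\delta$ fraction of runs passes its test with probability at most $\delta/(n+1)$. A union bound finishes the proof. □

The argument also allows each update to be rounded by at most $\mu\varepsilon/8$ in the $M_w$-norm, since $(\sqrt2-\mu/8)^2>2-\mu/2$.

### A.5 Proof of Corollary 4

Let $r=2+\lceil1/(2\gamma)\rceil$, and use the standard majority amplification polynomial

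$$\rho_r(t)=\sum_{j=r}^{2r-1}\binom{2r-1}{j}t^j(1-t)^{2r-1-j}.$$

Termwise estimation and the identity $\rho_r(1-t)=1-\rho_r(t)$ give $|\rho_r(b+t)-b|\le(8|t|)^r$ for $b\in\{0,1\}$ and $|t|\le1$.

Set $\varepsilon=2N^{-1/2-\gamma}$, $\mu=1$, and $\omega=4\sqrt N\varepsilon=8N^{-\gamma}$. Give each wire $z$ its own block, with extractor $a_z^{\mathsf T}$ at its type and zero at the other types. On an incoming edge, its update applies the multilinear extension of its gate to the values $\rho_r(a_{z'}^{\mathsf T}y)$, where $z'$ ranges over its input wires. Its other updates are zero. The degree is at most $\kappa(2r-1)$, and $R$ can be taken polynomial in $1+L$ and the number of edges.

For a permitted $h$, every input probe is within $2\omega$ of its Boolean value. Multilinear extensions of gates are Lipschitz on $[-1,2]^\kappa$, with a constant $c_\kappa$ for the maximum norm. For large $N$, the update error is therefore at most $c_\kappa(16\omega)^r+\varepsilon/2\le\varepsilon$. The blocks thus form an $(\varepsilon,1,\omega)$-abstraction. Theorem 2(a) gives $|a_z^{\mathsf T}\hat y_t-z(x_t)|\le\omega+\varepsilon/2<1/2$. □

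## B PROOF OF THEOREM 5

For each polynomial of degree at most $c$ over $\mathbb F_q$, take $q^{-1/2}$ times the indicator of its graph in $\mathbb F_q^2$, as in DeVore (2007). This gives $q^{c+1}$ unit vectors in $\mathbb R^N$. Distinct polynomials agree in at most $c$ points, so the pairwise inner products lie in $[0,\sigma]$, where $\sigma=c/q$.

Let $m$ be the largest power of two with $m\le q^{c+1}/2$. Assign distinct vectors $u_i$ to the nodes of a complete binary tree with $m$ leaves. The states are the nodes and a sink $\bot$. Put $\phi(i)=u_i$, $\phi(\bot)=0$, and $s=u_{\rm root}^{\mathsf T}\phi$.

There is one system for each set $S$ of leaves. Its transition sends the root, the sink, and the leaves outside $S$ to $\bot$. It sends every other node to its parent.

*Part (b).* Start at a leaf. After $\log_2m$ steps, the semantic value is one if the leaf belongs to $S$, and zero otherwise. No program with error below $1/2$ serves two different sets $S$. There are $2^m$ sets and fewer than $2^m$ strings shorter than $m$. Some system therefore needs at least $m\ge q^{c+1}/4$ bits.

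*Part (a).* Let $\rho(t)=3t^2-2t^3$. Define one block for each node $n$. It has a row for each descendant $i$ of $n$, including $n$ itself. If $i$ is at distance $j$ from $n$, the extractor and update in that row are

$$2^{-j}u_i^{\mathsf T}y\qquad\text{and}\qquad2^{-j}\sum_{i':F(i')=i}\rho(u_{i'}^{\mathsf T}y).$$

The block of the root contains the semantics. The squared weights of a block sum to at most $\sum_j2^j4^{-j}\le2$. For a unit vector $u$, the squared monomial coefficients of $(u^{\mathsf T}y)^k$ sum to at most $k!$. Those of $\rho(u^{\mathsf T}y)$ thus sum to at most $42$. The squared norm of a block is at most $2(1+4\cdot42)=338$.

A permitted $h$ satisfies $|u_i^{\mathsf T}h|\le\omega=1/64$ for every node $i$, because $i$ has weight one in its own block. Hence

$$\big|u_i^{\mathsf T}(\phi(x)+h)-\mathbf 1[x=i]\big|\le|u_i^{\mathsf T}h|+\sigma\le1/32.$$

For $b\in\{0,1\}$ and $|t|\le1/32$, we have $|\rho(b+t)-b|\le4t^2\le|t|/8$. Also, $\mathbf 1[Fx=i]=\sum_{i':F(i')=i}\mathbf 1[x=i']$, and this number is within $\sigma$ of $u_i^{\mathsf T}\phi(Fx)$. The unweighted error in row $i$ is therefore at most

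$$\frac18\sum_{i'\text{ child of }i}|u_{i'}^{\mathsf T}h|+2\sigma.$$

Its square is at most $\frac1{16}\sum_{i'}(u_{i'}^{\mathsf T}h)^2+8\sigma^2$. Multiply by $4^{-j}$ and sum over the rows. The left side of (1) is then at most

$$\tfrac14\|Ah\|^2+16\sigma^2\le\tfrac12\|Ah\|^2+\tfrac12(6\sigma)^2.$$

This is (1) with $\mu=1/2$ and $\varepsilon=6\sigma$. □

## C PROOF OF THEOREM 6

Given $Z\succeq0$, the verifier examines all triples with $\|\phi_v(x)+h\|\le1$. It either certifies that (2) is never violated by more than $\mu\eta^2$, or returns a triple violating it by more than $\mu\eta^2/2$.

*Discovery.* The closed convex set

$$\mathcal K=\{Z\succeq0:\operatorname{tr}M_v\le K,\ C_v^{\mathsf T}C_v\preceq M_v\text{ for all }v\}$$

contains the Gram matrix $Z^*$ of the assumed block. Start with the Frobenius projection of zero onto $\mathcal K$. Its distance from $Z^*$ is at most $\|Z^*\|_F\le R_F$. After each counterexample, project onto the intersection of $\mathcal K$ with the halfspace (2). This intersection contains $Z^*$.

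The normal of the halfspace has Frobenius norm at most $\|\zeta\|^2+\|h\|^2\le4^d+5$. Each projection therefore moves $Z$ by at least $\mu\eta^2/(2(4^d+5))$. It lowers $\|Z-Z^*\|_F^2$ by at least the square of that amount, which proves the bound on counterexamples.

*Compression.* Factor the accepted $Z$ as a Gram matrix, and now write $A_v,B_e$ for its factors. Let $\Pi_v$ project onto the eigenvectors of $M_v$ with eigenvalue above $\mu\eta^2$. Its rank is at most $K/(\mu\eta^2)$. The program's state lies in the ellipsoid

$$E_v=\{A_v\Pi_vy:\|y\|\le1\},$$

and starts at $A_v\Pi_v\phi_v(x_0)$. A state $z$ determines, linearly, a unique $\hat y\in\operatorname{range}\Pi_v$ with $A_v\hat y=z$, and $\|\hat y\|\le1$. The program outputs $C_v\hat y$. Its next state $z'$ is the point of $E_w$ nearest to $B_e\psi_e(\hat y)$.

Let $y$ and $y'$ be consecutive true library values, and put $u=\|z-A_vy\|^2$. Since $\Pi_w$ commutes with $M_w$, the vector $A_w(I-\Pi_w)y'$ is orthogonal to the span of $E_w$. Its squared norm is at most $\mu\eta^2$. In particular, $A_w\Pi_wy'$ is the point of $E_w$ nearest to $A_wy'$. Projection onto a convex set is nonexpansive, so

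$$\begin{aligned}u'&=\|z'-A_w\Pi_wy'\|^2+\|A_w(I-\Pi_w)y'\|^2\\&\le\|B_e\psi_e(\hat y)-A_wy'\|^2+\mu\eta^2\\&\le(1-\mu)u+\mu(\varepsilon^2+2\eta^2).\end{aligned}$$

The last step uses the certificate with $h=\hat y-y$. Initially $u\le\mu\eta^2$, so $u\le\varepsilon^2+2\eta^2$ throughout. Finally, $\|C_v(\hat y-y)\|^2\le u$.

Only the component of $B_e\psi_e(\hat y)$ in the span of $E_w$ affects $z'$. For polynomial dictionaries, that component is a polynomial map of degree at most $d$ between the retained coordinates. □

## D PROOF OF THEOREM 7

*Discovery.* For each edge, put $\zeta(x)=(-\phi_w(F_ex),\psi_e(\phi_v(x)))$, and start with $S_e=(\varepsilon_0^2/R)I$. The verifier either certifies $\zeta(x)^{\mathsf T}S_e^{-1}\zeta(x)\le1$ for all $x$, or returns a state where this quantity exceeds $1/2$. In the latter case, add $\zeta(x)\zeta(x)^{\mathsf T}$ to $S_e$.

Each addition multiplies the determinant by at least $3/2$. After $n$ additions,

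$$(3/2)^n\le\big(1+n(1+4^d)R/\varepsilon_0^2\big)^P,$$

which gives $n\le n_*$. Regard the final $S_e$ as a quadratic form in a vector $a\in\mathbb R^{N_w}$ and the coefficients of a polynomial $f$ of degree at most $d$. The certificate implies

$$\big(a^{\mathsf T}\phi_w(F_ex)-f(\phi_v(x))\big)^2\le S_e(a,f)\qquad\text{for all }x,a,f.\tag{4}$$

*The program.* Its state $(\hat y,\Sigma)$ starts at $(\phi_{v_0}(x_0),0)$. Write $f(\hat y+h)=\sum_j\langle f_j,h^{\otimes j}\rangle$ with symmetric tensors $f_j$. On edge $e$, form

$$J(a,f)=\frac2\mu S_e(a,f)+\frac{\langle f_1,\Sigma f_1\rangle}{1-\mu}+\frac2\mu\sum_{j\ge2}\langle f_j,(2\Sigma)^{\otimes j}f_j\rangle.$$

This quadratic form is positive definite. Its minimizer $f^a$ over $f$ is therefore unique and linear in $a$. Define the next state by

$$a^{\mathsf T}\hat y'=f^a(\hat y),\qquad a^{\mathsf T}\Sigma'a=J(a,f^a)\qquad\text{for all }a.$$

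This is one Schur-complement computation of polynomial size.

*The matrix bounds the error.* Let $y$ be the true library value, and put $h=y-\hat y$. We show that $hh^{\mathsf T}\preceq\Sigma$, which holds initially. For $f=f^a$,

$$a^{\mathsf T}(y'-\hat y')=\big(a^{\mathsf T}y'-f(y)\big)+\langle f_1,h\rangle+\sum_{j\ge2}\langle f_j,h^{\otimes j}\rangle.$$

The square of the first term is at most $S_e(a,f)$ by (4). The square of the second is at most $\langle f_1,\Sigma f_1\rangle$. Since $\langle f_j,h^{\otimes j}\rangle^2\le2^{-j}\langle f_j,(2\Sigma)^{\otimes j}f_j\rangle$, the square of the third is at most $\sum_{j\ge2}\langle f_j,(2\Sigma)^{\otimes j}f_j\rangle$. Cauchy–Schwarz with weights $\mu/2$, $1-\mu$, and $\mu/2$ now gives $(a^{\mathsf T}(y'-\hat y'))^2\le a^{\mathsf T}\Sigma'a$.

*The bound is small on every stable abstraction.* Put

$$U_t=A_{v_t}\Sigma_tA_{v_t}^{\mathsf T},\qquad u=16\Lambda^2\eta^2/\mu^2.$$

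It suffices to prove $\|U_t\|\le u$ for all $t$. The hypothesis on $\eta$ gives $2Hu\le\eta\le1$ and $2H\sqrt u\le\mu/(4\Lambda)$.

We have $U_0=0$. Suppose the bound holds through time $t$. At each time $i\le t$, the point $A_{v_i}\hat y_i$ is within $\sqrt u\le1$ of the true extracted state. Let $D_i$ be the Jacobian of $G_{e_i}$ at that point. By (S3), it differs from the Jacobian at the true state by at most $\theta=2H\sqrt u\le\mu/(4\Lambda)$. Expand a product of $j$ consecutive matrices $D_i$ in these differences, and apply (S2) to each uninterrupted stretch. The norm of the product is at most

$$\sum_{k=0}^j\binom jk\theta^k\Lambda^{k+1}(1-\mu)^{j-k}\le\Lambda(1-3\mu/4)^j.$$

For a unit vector $\beta$, evaluate $J$ at $a=A_w^{\mathsf T}\beta$ and $f=\beta^{\mathsf T}G_e\circ A_v$. By (S1) and the norm bound on blocks, $S_e(a,f)\le(n_*+1)\varepsilon_0^2=\eta^2$. By (S3) and $2u\le1$, the sum over $j\ge2$ is at most $H^2(2u)^2\le\eta^2$. Because the program minimizes over $f$,

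$$U_{i+1}\preceq\frac{4\eta^2}{\mu}I+\frac{D_iU_iD_i^{\mathsf T}}{1-\mu}\qquad(i\le t).$$

For $\mu\le1/2$, we have $(1-3\mu/4)^2\le(1-\mu)(1-\mu/3)$. Unrolling the recurrence gives

$$\|U_{t+1}\|\le\frac{4\eta^2\Lambda^2}{\mu}\sum_{j\ge0}(1-\mu/3)^j=\frac{12\Lambda^2\eta^2}{\mu^2}\le u.$$

This completes the induction. □
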